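# The Memory Cost of Adversarial Outputs in Learning with Stochastic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lazaric and Munos showed that, when inputs are i.i.d., adversarial labels allow essentially the same regret as i.i.d. labels. We show that this equivalence fails under a memory bound, already in VC-dimension one. Let the inputs be uniform on $[0,1)$, let the learner keep $S$ bits between rounds, and let the adversary see past predictions but not the learner's memory. Up to powers of $\log n$, the minimax expected regret over $n$ rounds is $\sqrt n+n/S^{2}$ for thresholds and $\sqrt n+n/S^{3/2}$ for intervals. Regret $\widetilde O(\sqrt n)$ therefore takes $\widetilde\Theta(n^{1/4})$ and $\widetilde\Theta(n^{1/3})$ bits respectively, whereas $O(\log^2 n)$ bits suffice for i.i.d. labels. The lower bounds hold for randomized, improper and computationally unbounded learners. The bound $\Omega(n/S^2)$ extends to every infinite space of binary hypotheses, for a suitable input distribution and $n$ at least a constant times $S^3$.

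*Key words:* Online learning, hybrid stochastic-adversarial learning, space complexity, lower bounds

## 1. Introduction

**Motivation and relevance.** In the hybrid setting of Lazaric & Munos (2012), inputs are i.i.d. and an adversary chooses the labels. For VC-dimension $d$ they prove regret $O(\sqrt{nd\log n})$, the same rate as they obtain for i.i.d. labels. The adversary thus appears to cost nothing. Their leading example is the space of thresholds on the unit interval, which cannot be learned when the inputs are adversarial too.

Their forecaster stores polynomially many weights, and they close by asking whether time and space can be saved without losing regret. Their concern is the dependence on $d$. We show that for space there is an obstacle already at $d=1$, in the dependence on $n$, and that the adversary is its cause.

**Definition of the problem.** We consider binary classification with full information. The learner may perform any computation within a round, but carries only $S$ bits to the next one. The adversary may react to past predictions, as an opponent in a repeated game does. We ask for the smallest expected regret as a function of $n$ and $S$.

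**Results so far.** Three kinds of results bear on this question.

*Unbounded memory.* Buzaglo & Hazan (2026) obtain regret $\widetilde O(\sqrt{nd})$ with one call per round to an empirical risk minimizer. This settles the question of time relative to that oracle. Their forecaster keeps the entire history.

*Unstructured experts.* For $N$ experts and an adaptive adversary, Peng & Rubinstein (2023) show that about $\sqrt N$ bits are necessary and sufficient for sublinear regret. They leave structured sets of experts as a direction for future work.

*Grids.* For thresholds or intervals with uniform inputs, the exponentially weighted forecaster (EWF) on a grid needs one counter per grid cell. This gives regret $\widetilde O(\sqrt n+n/S)$. We know of no better upper bound, and of no polynomial memory lower bound, for these two problems.

**Contributions.** We prove the following.

1. With uniform inputs, every $S$-bit learner can be forced to incur expected regret $\Omega(\sqrt n+n/S^2)$ for thresholds and $\Omega(\sqrt n+n/S^{3/2})$ for intervals.
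2. Two forecasters match these bounds, for the same input distribution, up to powers of $\log n$.
3. For every infinite binary hypothesis space and every $S$, some input distribution forces regret $\Omega(n/S^2)$ for all $n\ge 2^{18}S^3$.

For comparison, Appendix A shows that with uniform inputs and i.i.d. labels, $O(\log^2n)$ bits give regret $\widetilde O(\sqrt n)$ for thresholds and intervals.

**Outline.** Section 2 defines the model. Section 3 proves the lower bounds and Section 4 the matching upper bounds. Section 5 treats other hypothesis spaces. Section 6 discusses earlier work and the origin of the techniques, and Section 7 concludes.

## 2. The Problem

**Notation.** Let $P$ be a distribution on $\mathcal X$ and $\mathcal H$ a set of functions $h:\mathcal X\to\{0,1\}$. We write $U$ for the uniform distribution on $[0,1)$, and

$$\mathcal H_{\rm thr}=\{\mathbb I\{x\ge\theta\}:\theta\in[0,1]\},\qquad \mathcal H_{\rm int}=\{\mathbb I\{u\le x<v\}:0\le u\le v\le1\}.$$

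For a label $y_t\in\{0,1\}$, let $r_t=2y_t-1$. A prediction $a\in\{0,1\}$ has zero-one loss $y_t-r_ta$, so we call $r_ta$ its *gain*. The regret is

$$R_n=\sup_{h\in\mathcal H}\sum_{t=1}^n r_t\big(h(x_t)-\widehat y_t\big).$$

The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log n$.

**The protocol.** The learner knows $n$, $P$, $\mathcal H$ and the current round $t$, and has a state in $\{0,1\}^S$. Round $t$ proceeds as follows.

1. A fresh input $x_t\sim P$ is shown to both players, and the learner receives fresh private coins $\omega_t$.
2. The learner computes $\widehat y_t\in\{0,1\}$ from its state, $x_t$ and $\omega_t$. Simultaneously, the adversary chooses $y_t$ from its own coins, $x_t$, and all earlier inputs, labels and predictions.
3. Both choices are revealed. The learner computes its next state from its current state, $x_t$, $\omega_t$ and $y_t$.

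This is the non-oblivious adversary of Lazaric & Munos (2012, footnote 1). We write $V_n(\mathcal H,P,S)$ for the infimum over learners of the supremum over adversaries of $\mathbb E[R_n]$.

## 3. Lower Bounds

Both adversaries draw a secret $\sigma$ once and then play in blocks of $L$ rounds. The secret determines many good hypotheses. Within a block, the adversary withdraws the advantage of any hypothesis that the learner starts to exploit. To keep its regret small, the learner would have to exploit a constant fraction of them in every block. It can neither remember nor relearn enough of $\sigma$ to do so.

In a final incomplete block the labels are fair coins, which give expected gain zero to the learner and to any hypothesis chosen in advance.

### 3.1. The information available in a block

The *record* $T$ of a block consists of the learner's state at its start and the triples $(x_t,\omega_t,r_t)$ of its rounds. It determines all predictions in the block.

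**Lemma 1.** *Suppose that in every round of a block of length $L$, the conditional mean of $r_t$ given $\sigma$, the past, $x_t$ and $\omega_t$ lies in $[-\beta,\beta]$. Let $f$ be bounded, with $\mathbb E_\sigma[e^{f(\sigma,\tau)}]\le1$ for every fixed record $\tau$. Then*

$$\mathbb E[f(\sigma,T)]\le S+L\beta^2 .$$

*Proof.* Expand the mutual information $I(\sigma;T)$, in nats, by the chain rule. The initial state contributes at most $S\ln2$. Each pair $(x_t,\omega_t)$ is independent of $\sigma$ and of the past, so it contributes nothing. Each label contributes at most the divergence of a sign with mean $\beta$ from a fair sign, which is at most $\beta^2$. Thus $I(\sigma;T)\le S+L\beta^2$.

The Donsker–Varadhan inequality, applied to the joint law of $(\sigma,T)$ and the product of its marginals, gives $\mathbb E[f(\sigma,T)]\le I(\sigma;T)$. □

### 3.2. Intervals

**Theorem 1.** *Suppose that $\mathcal X$ is partitioned into $192S$ cells of equal probability whose indicators belong to $\mathcal H$. Then, for $n\ge2^{13}S^2$,*

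$$V_n(\mathcal H,P,S)\ge 2^{-16}\,n/S^{3/2}.$$

*In particular, this holds for $(\mathcal H_{\rm int},U)$.*

*Proof.* Let $m=48S$, $L=2m^2$ and $\delta=\sqrt{S/L}$. Arrange the $4m$ cells in $m$ groups of four. In each group, independently, choose one *special* cell uniformly. Let $\sigma_i\in\{0,1\}$ indicate that cell $i$ is special.

All cells are *open* at the start of a block. Once the learner has predicted 1 on an input in a cell, that cell is closed for the remaining rounds of the block. The adversary draws $r_t$ with mean $\delta$ if $x_t$ lies in an open special cell, and with mean $-\delta$ otherwise.

Fix a block, and let $A_i$ indicate that the learner predicts 1 in cell $i$ at least once during it. The first such prediction has conditional mean gain $\delta(2\sigma_i-1)$, and later ones have conditional mean gain $-\delta$. The learner's expected gain is therefore at most

$$\delta\,\mathbb E\sum_i(2\sigma_i-1)A_i. \tag{1}$$

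As comparator, take the indicator of a uniformly chosen special cell, fixed for the whole game. In each round the input falls in a given cell with probability $1/(4m)$, independently of whether that cell is open. A cell with $A_i=0$ is open throughout. The comparator's expected gain in the block is thus at least

$$\frac{\delta L}{4m}\Big(1-\frac2m\,\mathbb E\sum_i\sigma_iA_i\Big)=\delta\Big(\frac m2-\mathbb E\sum_i\sigma_iA_i\Big). \tag{2}$$

Let $f=\frac16\sum_i(3\sigma_i-1)A_i$. For a fixed vector $A$, a group in which $A$ has $k$ ones contributes to $\mathbb E_\sigma[e^f]$ the factor

$$e^{-k/6}\Big(1+\frac k4(e^{1/2}-1)\Big)\le e^{-k/6}\Big(1+\frac k6\Big)\le1 .$$

Lemma 1 gives $\mathbb E[f]\le2S$. Hence (2) exceeds (1) by at least $\delta(m/2-12S)=\delta m/4$. Per round, this is $\delta/(8m)\ge2^{-15}S^{-3/2}$. Since $n\ge L$, complete blocks cover at least half of the rounds. □

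### 3.3. Thresholds

The previous adversary makes blind predictions of 1 costly by biasing most cells towards 0. Such a bias would also make almost every threshold bad. We instead use labels with mean zero on each cell, and let the learner's predictions move the bias gradually, as trades move a price.

**Theorem 2.** *Suppose that $\mathcal X$ is partitioned into sets $Q_1,\dots,Q_{64S}$ of equal probability, and that $\mathcal H$ contains the indicator of $\bigcup_{j\ge i}Q_j$ for each $i$. Then, for $n\ge2^{18}S^3$,*

$$V_n(\mathcal H,P,S)\ge2^{-19}\,n/S^2.$$

*In particular, this holds for $(\mathcal H_{\rm thr},U)$.*

*Proof.* Let $K=16S$, $b=8K$, $L=Kb^2=2^{18}S^3$ and $\delta=1/(64K)$. Group consecutive sets into $K$ cells of four quarters each. Let $\chi(x)$ equal $+1,-1,-1,+1$ on the four quarters of every cell. The secret $\sigma$ is uniform in $\{-1,1\}^K$.

Put $u_t=\chi(x_t)(2\widehat y_t-1)$. Let $X_{i,t}$ be the sum of $u_\tau$ over the earlier rounds $\tau$ of the current block whose inputs lie in cell $i$. Let $\psi(z)$ be $z/b$ clipped to $[-1,1]$. When $x_t$ lies in cell $i$, the adversary draws $r_t$ with mean

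$$\delta\,\chi(x_t)\big(\sigma_i-\psi(X_{i,t})\big).$$

*Step (i): the learner's gain.* The function $\Psi(z)=\int_0^z\psi$ satisfies $\Psi(z)\ge|z|-b/2$. For $u=\pm1$ it also satisfies $\Psi(z+u)\le\Psi(z)+u\psi(z)+1/(2b)$. Suppose that cell $i$ is visited $N_i$ times in a block and that its sum ends at $X$. Then

$$\sum_{t:\,x_t\in\text{cell }i}u_t\big(\sigma_i-\psi(X_{i,t})\big)\le\sigma_iX-\Psi(X)+\frac{N_i}{2b}\le\frac b2+\frac{N_i}{2b}.$$

Since $\chi$ has mean zero on each cell, $\mathbb E[r_t]=0$, and so $\mathbb E[r_t\widehat y_t]=\frac12\mathbb E[r_t(2\widehat y_t-1)]$. The learner's expected gain in the block is therefore at most

$$\frac\delta2\Big(\frac{Kb}2+\frac L{2b}\Big)=\frac{\delta b^2}{16}.$$

*Step (ii): the comparator's gain.* Choose a cell $i$ uniformly, once for the whole game. Take the threshold that starts at its fourth quarter if $\sigma_i=1$, and at its second quarter if $\sigma_i=-1$. Whole cells contribute zero to the expected gain of this threshold. In round $t$ that gain is thus

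$$\frac\delta{4K}\Big(1-\frac1K\,\mathbb E\sum_{i=1}^K\sigma_i\psi(X_{i,t})\Big).$$

Apply Lemma 1 with $\beta=2\delta$, so that $L\beta^2=S$, and with $f=\frac12\sum_i\sigma_i\psi(X_{i,t})-K/8$. Its hypothesis holds because $\cosh(1/2)\le e^{1/8}$. We obtain

$$\mathbb E\sum_i\sigma_i\psi(X_{i,t})\le4S+K/4=K/2 .$$

The comparator's expected gain in the block is thus at least $\delta L/(8K)=\delta b^2/8$.

The difference between the two gains is at least $\delta/(16K)=2^{-18}S^{-2}$ per round, and complete blocks cover at least half of the rounds. □

## 4. Matching Forecasters

Both forecasters keep a pool of regions in which they have been predicting badly. The pool grows quickly only if there are many such regions. In that case a small secret sample of regions earns an extra gain, which pays for keeping the pool small. The two forecasters differ in how they use this sample without revealing it.

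### 4.1. Cells, windows and bettors

Until Section 4.5, $n\ge2^{12}$ is a power of $2^{12}$, and

$$\ell=\log_2n,\qquad\Gamma=18\,\ell^{3/2}\sqrt n,\qquad s=\begin{cases}n^{1/3}&\text{for intervals,}\\ n^{1/4}&\text{for thresholds.}\end{cases}$$

The concentration inequalities (B1)–(B3) are stated in Appendix B.

For each *level* $K\in\{1,2,4,\dots,\sqrt n\}$, divide $[0,1)$ into $K$ equal cells and time into $K$ equal blocks. A level is *fine* if $K\ge s$. Let $B_K=6\ell n/K^2$ and $q_K=s/K$. On fine levels $sK\ge\sqrt n$, so

$$B_K\le q_K\Gamma\le\Gamma. \tag{3}$$

Call the input sequence *balanced* if, at every level $K$, each cell receives at most $B_K$ inputs in each block. By (B2), this fails with probability at most $2n^{-5}$. On a balanced sequence, a cell of level $\sqrt n$ receives at most $6\ell\sqrt n\le\Gamma/2$ inputs in total.

We condition on a balanced input sequence and on the adversary's coins. The label $r_t$ is then determined by the earlier predictions. A forecaster that would exceed its memory, or whose instructions become undefined, *gives up* and predicts 0 from then on. Events of probability $O(1/n)$ change the expected regret by $O(1)$.

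We use the following variant of the Prod algorithm, which follows Even-Dar et al. (2008).

**Lemma 2.** *Let $1\le B\le n^2$. There is a rule, called a bettor with horizon $B$, that chooses a stake $w_i\in(0,1]$ before seeing $g_i\in\{-1,0,1\}$, stores $O(\ell)$ bits, and guarantees for all $j\le B$ that*

$$\sum_{i\le j}w_ig_i\ge\Big(\sum_{i\le j}g_i-7\ell\sqrt B\Big)_+-n^{-3}.$$

*Proof.* Let $\eta=1/(2\sqrt B)$ and $\pi=n^{-5}$. Define

$$Y_j=\pi\prod_{i\le j}(1+\eta g_i),\qquad Z_j=1-\pi+Y_j,\qquad w_j=Y_{j-1}/Z_{j-1}.$$

The stake is determined by the numbers of $+1$s and $-1$s seen so far. We have $Z_0=1$ and $Z_j=Z_{j-1}(1+\eta w_jg_j)$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$,

$$\eta\sum_{i\le j}w_ig_i\ge\ln Z_j\ge\max\Big\{-2\pi,\ \ln\pi+\eta\sum_{i\le j}g_i-\eta^2B\Big\}.$$

Dividing by $\eta$ and using $\ell\ge12$ gives the claim. □

Each forecaster first draws a *base prediction* $a_t\in\{0,1\}$, defined in Section 4.2. A *specialist* $k=(I,\alpha)$ consists of a cell $I$ of some level and a label $\alpha\in\{0,1\}$. It is *awake* when $x_t\in I$, and its advantage over the base prediction is

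$$\rho_{k,t}=r_t(\alpha-a_t)\,\mathbb I\{x_t\in I\}\in\{-1,0,1\}.$$

A *window* $W$ consists of a specialist $k$ of a fine level $K$ and one block of that level. It is awake when $k$ is awake during that block. Its *excess* is

$$e_W=\Big(\sum_{t\in\text{block}}\rho_{k,t}-\frac\Gamma K\Big)_+\le B_K .$$

There are at most $3n$ windows, and the same number $M\le\ell$ of them are awake in every round. For a union $E$ of cells of level $s$, let $\Phi_E(t)$ be the total excess of the windows inside $E$ that have ended by round $t$.

**The correction.** Imagine that every window runs a bettor with horizon $B_K$ on its advantages in the rounds when it is awake. After $a_t$ is drawn, *pick* an awake window uniformly. If it has label $\alpha$ and stake $w$, let $v_t=\alpha-a_t$ with probability $w$, and $v_t=0$ otherwise.

Put $\mu_t=\mathbb E[r_tv_t\mid\text{past},a_t]$. This is the average, over the awake windows, of stake times advantage. Since $7\ell\sqrt{B_K}\le\Gamma/K$, summing Lemma 2 over the windows inside $E$ gives, on every run of the game,

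$$\sum_{\tau\le t:\ x_\tau\in E}\mu_\tau\ \ge\ \frac{\Phi_E(t)}\ell-1. \tag{4}$$

The forecasters cannot store all these bettors. They will reproduce the effect of $v_t$ while storing only a few.

### 4.2. The pool

**Algorithm 1 (base predictor).** Maintain a pool of specialists, initially containing no fine ones. Each pooled specialist runs a bettor with horizon $n$ on its advantages, started when it enters the pool. Each fine specialist has a *tolerance* $\Delta\ge\Gamma$. In round $t$:

1. Let $p_t$ be the stake-weighted average of the labels of the awake pooled specialists, or 0 if there are none. Draw $a_t\sim\text{Bernoulli}(p_t)$.
2. After the label is revealed, each window $W$ ending at $t$ independently *nominates* its specialist with probability $e_W/\Delta$. A nominated specialist enters the pool unless it is already there.
3. The calling forecaster may then *reset* fine specialists. This removes them from the pool and may change their tolerance.

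Step 2 needs little memory. At the start of its block, select each window with probability $q_K$, and store the running sum of advantages only for selected windows. At the end of the block, a selected window nominates with probability $e_W/(q_K\Delta)$, which is at most one by (3). The selection affects nothing before that moment, so the nominations have exactly the required law. By (B2), $O(s\ell)$ windows are stored at all times, except with probability $O(1/n)$.

The resets of a fine specialist divide time into *phases*. In each phase it starts outside the pool and has a constant tolerance.

**Lemma 3.** *With probability at least $1-n^{-3}$, both of the following hold.*

*(i) The total advantage of any specialist during any one stay in the pool is at most $2\Gamma$.*

*(ii) The total advantage of any fine specialist during any phase with tolerance $\Delta$ is at most $5\ell\Delta$.*

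*Proof.* (i) Write $w_{k,t}$ for the stakes in the pool. By the choice of $p_t$, the quantities $\sum_{k\text{ pooled}}w_{k,t}\rho_{k,t}$ are martingale differences, and they are bounded by $\ell$ in absolute value. By (B1), their sum is at most $\Gamma-1$ except with probability $n^{-4}$. There are at most $4n$ stays, so Lemma 2 gives

$$\sum_{\text{stays}}\big(\text{advantage during the stay}-\Gamma\big)_+\le\Gamma .$$

(ii) Apply the second part of (B3) starting from each of the windows. Except with probability $3ne^{-4\ell}$, the nomination probabilities sum to at most $4\ell$ along every run of consecutive windows of one specialist that contains no nomination.

Consider the part of a phase before the specialist enters the pool. The first and last blocks that it meets contribute at most $\Gamma$ each, by (3). The blocks in between end without a nomination, so their excesses sum to at most $4\ell\Delta$. There are at most $K$ of them, so their total advantage is at most $\Gamma+4\ell\Delta$. The rest of the phase is one stay in the pool. The total is at most $5\Gamma+4\ell\Delta\le5\ell\Delta$. □

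### 4.3. Intervals

**Algorithm 2.** Run Algorithm 1 with $s=n^{1/3}$ and all tolerances equal to $\Gamma$. Keep all specialists of levels $K<s$ in the pool permanently. Whenever the pool holds more than $5\ell^3s$ fine specialists, reset all fine specialists. Predict $\widehat y_t=a_t+v_t$ with probability $1/s$, and $\widehat y_t=a_t$ otherwise.

**Theorem 3.** *For uniform inputs, Algorithm 2 has an implementation with $O(n^{1/3}\ell^4)$ bits and expected regret $O(\sqrt n\,\ell^{7/2})$ with respect to all functions $h:[0,1)\to\{0,1\}$ that change value at most twice.*

*Proof. Step (i): regret.* For such a function $h$, partition $[0,1)$ into at most two cells of level $\sqrt n$, containing the changes, and at most $\ell$ dyadic cells on which $h$ is constant. On each of the latter, $h$ agrees with a specialist. Let $F$ be the number of rounds with a reset. On the event of Lemma 3,

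$$\sup_h\sum_tr_t\big(h(x_t)-a_t\big)\le5\ell^2\Gamma(F+1)+\Gamma .$$

Write $\Phi=\Phi_{[0,1)}(n)$. Then

$$\begin{aligned}\mathbb E[R_n]&\overset{(a)}\le6\ell^2\Gamma+5\ell^2\Gamma\,\mathbb E[F]-\frac1s\,\mathbb E\sum_t\mu_t+O(1)\\&\overset{(b)}\le6\ell^2\Gamma+\frac{\mathbb E[\Phi]}{\ell s}-\frac1s\,\mathbb E\sum_t\mu_t+O(1)\\&\overset{(c)}\le6\ell^2\Gamma+O(1).\end{aligned}$$

(a) The correction adds $\mu_t/s$ to the conditional expected gain in round $t$.

(b) The expected number of nominations is $\mathbb E[\Phi]/\Gamma$, and each reset takes more than $5\ell^3s$ new nominations.

(c) This is (4).

*Step (ii): memory.* The pool takes $O(s\ell^4)$ bits. To produce the corrections, toss their coins in advance. At the start of a block of a fine level $K$, *mark* each pair $(W,i)$ independently with probability $1/s$, where $W$ is a window of that level and block and $1\le i\le B_K$. Store the marks. Run the bettor and a visit counter only for windows that have a mark.

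When the picked window $W$ is awake for the $i$-th time, apply the correction if and only if $(W,i)$ is marked. Each mark affects the predictions only through the one round in which it can be consulted. These decisions are therefore fresh coins of bias $1/s$, as required.

The expected number of marks for one level and block is $2KB_K/s\le12\ell n/s^2=12\ell s$. By (B2), the marks and their windows take $O(s\ell^3)$ bits at all times, except with probability $O(1/n)$. □

### 4.4. Thresholds

For thresholds there is a cheaper way to conceal the sample. If two thresholds are both competitive, it costs little to predict at random between them. A slight bias in that randomness can then be used in every round.

Let $s=n^{1/4}$, and number the cells of level $s$ from left to right by $c=1,\dots,s$. *Expert $c$* predicts

$$f_{c,t}=\begin{cases}0&\text{if $x_t$ is to the left of cell $c$,}\\ a_t&\text{if $x_t$ is in cell $c$,}\\ 1&\text{if $x_t$ is to the right of cell $c$.}\end{cases}$$

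The learner's *lead* over this expert is $D_c(t)=\sum_{\tau\le t}r_\tau(\widehat y_\tau-f_{c,\tau})$.

We combine the experts by a *rounded EWF* with $\eta=n^{-1/2}$. It starts with weights $u_c=1/s$ and samples an expert in proportion to its weight. Given gains $g_c$, it replaces $u_c$ by $u_ce^{\eta g_c}/Z$ rounded up to a multiple of $n^{-3}$, where $Z=\sum_cu_ce^{\eta g_c}$.

The weights stay in $[n^{-3},1]$ and sum to at most $1+sn^{-3}$. Let $\bar g$ be the mean gain of the sampled expert. Hoeffding's lemma gives $\ln Z\le sn^{-3}+\eta\bar g+\eta^2/8$. Telescoping $\ln u_c$ over any run of consecutive updates yields

$$\sum(g_c-\bar g)\le(3\ln n+2)\sqrt n\le3\ell\sqrt n. \tag{5}$$

**Algorithm 3.** Run Algorithm 1 with fine specialists only. Those inside cell $c$ share a tolerance $\Delta_c$, initially $\Gamma$. Maintain two rounded EWFs, indexed by $+1$ and $-1$, and let $\lambda=1/(20\ell s)$. In round $t$:

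1. Draw $a_t$ and $v_t$, and then a sign $\xi_t\in\{-1,1\}$ with mean $\lambda v_t$.
2. Predict with the EWF of index $\xi_t$, and update only that copy.
3. After the nominations, for each $c$ with $D_c(t)>22\ell^2\Delta_c$, reset the specialists inside cell $c$ and double $\Delta_c$.

A lead changes by at most one per round, so $D_c(t)\le22\ell^2\Delta_c$ at the end of every round.

**Theorem 4.** *For uniform inputs, Algorithm 3 has an implementation with $O(n^{1/4}\ell^6)$ bits and expected regret $O(\sqrt n\,\ell^{7/2})$ with respect to $\mathcal H_{\rm thr}$.*

*Proof.* Steps (i)–(iii) concern the algorithm as stated, and their conclusions hold together with probability $1-O(1/n)$. Step (iv) implements it.

*Step (i): two properties of the leads.* Apply (5) to both copies. By (B1) and a union bound, sampling the experts costs at most a further $\ell\sqrt n$ on every time interval. Thus, for all $t_1\le t_2$ and all $c,c'$,

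$$\sum_{t_1<t\le t_2}r_t\widehat y_t\ge\sum_{t_1<t\le t_2}r_t\Big(\frac{1+\xi_t}2f_{c,t}+\frac{1-\xi_t}2f_{c',t}\Big)-\Gamma. \tag{6}$$

Taking $c=c'$ shows that a lead never falls by much:

$$D_c(t_2)\ge D_c(t_1)-\Gamma. \tag{7}$$

Now let $c\le c'$, and let $E$ be the union of cells $c,\dots,c'$. For every $t$,

$$\begin{aligned}D_c(t)+D_{c'}(t)&\overset{(a)}\ge\sum_{\tau\le t}r_\tau\xi_\tau(f_{c,\tau}-f_{c',\tau})-2\Gamma\\&\overset{(b)}\ge\lambda\sum_{\tau\le t}\mu_\tau(f_{c,\tau}-f_{c',\tau})-3\Gamma\\&\overset{(c)}\ge\lambda\sum_{\tau\le t:\ x_\tau\in E}\mu_\tau-4\Gamma\\&\overset{(d)}\ge\frac\lambda\ell\,\Phi_E(t)-5\Gamma.\end{aligned} \tag{8}$$

(a) This is (6) with $t_1=0$.

(b) Given the past and $a_\tau$, the experts' predictions are fixed and $r_\tau\xi_\tau$ has mean $\lambda\mu_\tau$. Apply (B1) and a union bound over $c,c'$.

(c) The difference $f_{c,\tau}-f_{c',\tau}$ lies in $\{0,1\}$ and equals $\mathbb I\{x_\tau\in E\}$ outside cells $c$ and $c'$. These cells receive at most $12\ell n/s$ inputs. Also $|\mu_\tau|\le1$ and $12\lambda\ell n/s\le\Gamma$.

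(d) This is (4).

*Step (ii): regret.* Let the threshold $h$ lie in cell $c$, taking $c=s$ if $\theta=1$. It agrees with expert $c$ outside that cell. The cell splits into one cell of level $\sqrt n$ and at most $\ell$ fine cells on which $h$ is constant.

Let $\Delta$ be the final value of $\Delta_c$. The tolerances of the successive phases sum to at most $2\Delta$, so Lemma 3 gives

$$\sum_tr_t\big(h(x_t)-\widehat y_t\big)\le10\ell^2\Delta+\Gamma-D_c(n)\le11\ell^2\Delta-D_c(n).$$

If $\Delta=\Gamma$, then $D_c(n)\ge-\Gamma$ by (7), and the right side is at most $12\ell^2\Gamma$. Otherwise the lead exceeded $11\ell^2\Delta$ at the last doubling, and by (7) the right side is at most $\Gamma$. Hence $R_n\le12\ell^2\Gamma$.

*Step (iii): size of the pool.* Leads are at most $n$, so the tolerances take at most $\ell$ values. Fix a value $\Delta$ and cells $c\le c'$, with $E$ as above. By the first part of (B3), at every time $t$ the number of nominations made so far inside $E$ under tolerance $\Delta$ is at most

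$$2\Phi_E(t)/\Delta+4\ell .$$

A union bound makes this hold for all of the at most $n$ triples $(\Delta,c,c')$.

At the end of round $t$, let $c$ and $c'$ be the leftmost and rightmost cells whose tolerance is $\Delta$. Both leads are at most $22\ell^2\Delta$, so (8) gives

$$\Phi_E(t)/\Delta\le(44\ell^2+5)\,\ell/\lambda=O(s\ell^4).$$

Every pooled specialist with tolerance $\Delta$ lies inside $E$ and was nominated under that tolerance. Summing over $\Delta$, the pool has $O(s\ell^5)$ members and takes $O(s\ell^6)$ bits. The weights, leads and tolerances take $O(s\ell)$ bits.

*Step (iv): drawing the signs.* For a window $W$ of level $K$, write $q=q_K$ and define

$$\Lambda_W=\prod_\tau(1+\lambda v_\tau\xi_\tau),$$

where the product is over the rounds so far in which $W$ was picked. At the start of its block, the implementation decides to *follow* $W$ with probability $q$, independently of everything else. For a followed window it stores the bettor and two counters that determine $\Lambda_W$. By (B2) this takes $O(s\ell^2)$ bits in total, except with probability $O(1/n)$.

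If the picked window is not followed, $\xi_t$ is a fair sign. If it is followed, the implementation draws $v_t$ and sets $\xi_t=\xi$ with probability

$$\frac12\cdot\frac{\Lambda_W(1+\lambda v_t\xi)-(1-q)}{\Lambda_W-(1-q)},\qquad\xi\in\{-1,1\}. \tag{9}$$

Since $q\ge1/s\ge2\lambda$, this is a probability distribution whenever $\Lambda_W\ge1-q/2$. If a followed window violates that condition, the implementation gives up.

For the analysis, let $v_t$ also be drawn, unused, when the picked window is not followed. A *transcript* lists the base predictions, picks, corrections, signs, sampled experts and nominations of the whole game. Call it *regular* if every $\Lambda_W$ stays at or above $1-q/2$.

Apart from the signs, every entry of a transcript has the same conditional law in Algorithm 3 and in the implementation. Suppose that $W$ is picked $j$ times in a regular transcript. Under Algorithm 3, its signs contribute the factor $2^{-j}\Lambda_W$ to the probability of that transcript. Under the implementation, (9) telescopes, and averaging over the decision to follow $W$ gives

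$$(1-q)\,2^{-j}+q\,2^{-j}\,\frac{\Lambda_W-(1-q)}q=2^{-j}\Lambda_W .$$

The decisions for different windows are independent. Every regular transcript therefore has the same probability in both processes.

It remains to show that irregular transcripts are rare under Algorithm 3. The process $\ln\Lambda_W$ makes at most $B_K$ steps. Each step lies in an interval of length $3\lambda$, and its conditional mean is a nonnegative multiple of a Kullback–Leibler divergence. By (B1), $\ln\Lambda_W$ ever falls below $-q/2$ with probability at most

$$\exp\Big(-\frac{q^2}{18\lambda^2B_K}\Big)=\exp\Big(-\frac{400\,\ell}{108}\Big)\le n^{-5}.$$

Since $\ln(1-q/2)\le-q/2$, the two processes are within total variation distance $3n^{-4}$. The conclusions of steps (ii) and (iii) carry over to the implementation. □

### 4.5. The trade-off between memory and regret

**Theorem 5.** *There are universal constants $c,C>0$ such that, for all $n\ge2$ and $S\ge1$,*

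$$c\Big(\sqrt n+\frac n{S^2}\Big)\le V_n(\mathcal H_{\rm thr},U,S)\le C\Big(\sqrt n+\frac n{S^2}\Big)(\log_2n)^C,$$

$$c\Big(\sqrt n+\frac n{S^{3/2}}\Big)\le V_n(\mathcal H_{\rm int},U,S)\le C\Big(\sqrt n+\frac n{S^{3/2}}\Big)(\log_2n)^C.$$

*Proof.* Both spaces contain the two constant functions. Fair labels therefore force expected regret at least $\mathbb E(\sum_tr_t)_+\ge\sqrt{n/8}$, by Khintchine's inequality. Theorems 1 and 2 supply the second terms of the lower bounds when their conditions on $n$ hold. When those conditions fail, the second terms are $O(\sqrt n)$.

For the upper bounds, let $\gamma=1/4$ for thresholds and $\gamma=1/3$ for intervals. Let $N$ be the largest power of $2^{12}$ in $[2^{12},2^{12}n]$ for which the forecaster with horizon $N$ fits in $S$ bits. If there is none, then $S=O(1)$ and the bound $R_n\le n$ suffices.

Restart that forecaster every $N$ rounds. Its guarantee also holds for a shorter run, because an adversary could complete the run with fair labels. The expected regret is thus $\widetilde O(\lceil n/N\rceil\sqrt N)$. If $N\ge n$, this is $\widetilde O(\sqrt n)$. Otherwise the maximality of $N$ gives $S=\widetilde O(N^\gamma)$, and the regret is $\widetilde O(n/S^{1/(2\gamma)})$. □

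## 5. Extensions

### 5.1. Arbitrary infinite hypothesis spaces

**Theorem 6.** *Let $\mathcal H$ contain infinitely many distinct binary functions. For every $S\ge1$ there is a finitely supported distribution $P$ such that*

$$V_n(\mathcal H,P,S)\ge2^{-19}\,n/S^2\qquad\text{for all }n\ge2^{18}S^3.$$

*Proof.* Let $\mathcal H_0=\mathcal H$. Given an infinite set $\mathcal H_{i-1}$, choose a point $z_i$ on which its members disagree. Let $\alpha_i$ be a label that infinitely many of them give to $z_i$, and let $\mathcal H_i$ be the set of those members. Choose $h_i\in\mathcal H_{i-1}\setminus\mathcal H_i$. The points $z_i$ are distinct, $h_i(z_j)=\alpha_j$ for $j<i$, and $h_i(z_i)\ne\alpha_i$.

Exchange the names of the two labels at each $z_j$ with $\alpha_j=1$. This changes neither the regret nor the memory, so we may assume that all $\alpha_j$ are 0.

Color each pair $i<j$ by $h_i(z_j)$. By Ramsey's theorem, we may pass to an infinite subsequence on which the color is constant. If the color is 1, then $h_i(z_j)=\mathbb I\{j\ge i\}$, and Theorem 2 applies to the uniform distribution on $64S$ of the points. If it is 0, then $h_i(z_j)=\mathbb I\{j=i\}$, and Theorem 1 on $192S$ points gives a larger bound. □

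For a finite space, the EWF needs $O(|\mathcal H|\log n)$ bits. So for a fixed binary hypothesis space, the memory needed for regret $\widetilde O(\sqrt n)$ under the worst input distribution is either $O(\log n)$ or $\widetilde\Omega(n^{1/4})$, according to whether the space is finite or infinite.

### 5.2. Linear classifiers

Let $P$ be uniform on a circle in the plane. Half-planes cut out arcs, so Theorem 1 applies to them. The indicator of an arc changes value at most twice as a function of the angle, so Theorem 3 applies as well. The minimax regret of affine linear classifiers under this distribution is therefore $\widetilde\Theta(\sqrt n+n/S^{3/2})$.

## 6. Related Works

Table 1 collects the bounds for uniform inputs.

| Labels | Hypotheses | Expected regret with $S$ bits | Bits for regret $\widetilde O(\sqrt n)$ |
|---|---|---|---|
| I.i.d. (Appendix A) | Thresholds, intervals | $\widetilde O(\sqrt n)$ once $S\ge C\log^2n$ | $O(\log^2n)$ |
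| Adaptive (EWF on a grid) | Thresholds, intervals | $\widetilde O(\sqrt n+n/S)$ | $\widetilde O(n^{1/2})$ |
| Adaptive (Theorem 5) | Thresholds | $\widetilde\Theta(\sqrt n+n/S^2)$ | $\widetilde\Theta(n^{1/4})$ |
| Adaptive (Theorem 5) | Intervals | $\widetilde\Theta(\sqrt n+n/S^{3/2})$ | $\widetilde\Theta(n^{1/3})$ |

*Table 1: Memory and regret for inputs uniform on $[0,1)$.*

After Lazaric & Munos (2012), work on the hybrid setting has addressed minimax rates (Rakhlin et al., 2011) and oracle efficiency (Wu et al., 2024; Buzaglo & Hazan, 2026). These papers do not restrict memory.

Memory bounds for $N$ unstructured experts were studied by Srinivas et al. (2022), Peng & Zhang (2023) and Woodruff et al. (2023). The closest work is Peng & Rubinstein (2023). Against an adaptive adversary, they obtain regret $\widetilde O(\sqrt{Nn/S}+\sqrt N\,n/S)$ and show that regret $o(\epsilon^2n)$ requires $\widetilde\Omega(\sqrt N/\epsilon)$ bits for $\epsilon\in(N^{-1/2},1)$.

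Their lower bound uses loss vectors that encode set disjointness, and an adversary who sees which expert was chosen. In our setting the adversary controls one label at a random point and sees one predicted bit, so that construction is unavailable. Their upper bound, applied to a grid of thresholds, does not improve on the EWF in Table 1.

Two ideas here come from their paper. Their adversary also works in blocks and disables the experts that the learner has played, and their proof treats the state at the start of a block as advice. Their algorithm also combines a long-term pool with short-lived samples that are each used once. The adversaries of Section 3, the payment for resets in Theorem 3, and the control of the pool through the leads in Theorem 4 are what produce the exponents above.

Ta & Vu (2026) prove that finding an $\epsilon$-optimal threshold in a worst-case stream requires $\Omega(1/\epsilon)$ bits. That is a bound for identification. With uniform inputs, Theorem 5 gives average regret $\epsilon$ with about $\epsilon^{-1/2}$ bits.

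Several other tools are borrowed:

- Lemma 1 uses mutual information as in Russo & Zou (2016), and the adversary of Theorem 2 is modeled on price impact (Kyle, 1985).
- Specialists are due to Freund et al. (1997), and we aggregate them as in Blum & Mansour (2007).
- Rounding the EWF weights upwards plays the role of fixed share (Herbster & Warmuth, 1998).
- Hiding a streaming algorithm's randomness behind noise goes back to Hassidim et al. (2020). The mixture in (9) resembles the privacy blanket of Balle et al. (2019).
- The Ramsey argument in Theorem 6 is the one that relates the eluder, star and threshold dimensions in Li et al. (2022).

## 7. Conclusions

Adaptive labels leave the regret of a VC class essentially unchanged, but they can raise the memory needed to attain it from polylogarithmic to polynomial in $n$. For thresholds and intervals with uniform inputs, we determined the whole trade-off up to logarithmic factors. Three questions remain open.

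- **Oblivious labels.** Both adversaries react to the learner's predictions. We prove no memory lower bound for labeling rules fixed in advance.
- **Unknown distributions.** The lower bounds remain valid when $P$ is unknown, but our forecasters use $P$ to define their cells.
- **Higher dimension.** Theorem 6 gives a lower bound for every infinite space. We do not know the exact exponent for the worst space of a given VC-dimension.

## Appendix A. Stochastic Labels

**Proposition 1.** *If the pairs $(x_t,y_t)$ are i.i.d. and $x_t\sim U$, then a learner with $O(\log^2n)$ bits has expected regret $O(\sqrt n\log^3n)$ with respect to $\mathcal H_{\rm int}$, and hence also with respect to $\mathcal H_{\rm thr}$.*

*Proof.* Let $\ell=\lceil\log_2n\rceil$, $\nu(I)=\mathbb E[r_1\mathbb I\{x_1\in I\}]$ and $F(u)=\nu([0,u))$. The interval $[u,v)$ has expected gain $F(v)-F(u)$.

In epoch $j=1,2,\dots$, traverse the dyadic cells of length at least $2^{-j}$ depth first, from left to right. Spend $C\ell|I|4^j$ rounds estimating $\nu(I)$ for each cell $I$. The variance of one observation is at most $|I|$. For a large integer $C$, Bernstein's inequality shows that, with probability $1-O(1/n)$, every estimate of every epoch $j$ has error at most $2^{-j}$.

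For a multiple $u$ of $2^{-j}$, the interval $[0,u)$ is a union of at most $j$ dyadic cells. A stack of $O(j)$ estimates therefore produces all these values $F(u)$, in increasing order of $u$, with error at most $j2^{-j}$. By keeping the running minimum and the best difference so far, the learner finds an interval whose expected gain is within $O(j2^{-j})$ of the best. It predicts with that interval during the next epoch.

The memory is $O(\ell^2)$ bits. Epoch 1 lasts $O(\ell)$ rounds. Epoch $j+1$ lasts $O(\ell j4^j)$ rounds and costs $O(\ell j^22^j)$ against the interval of best expected gain. Every completed epoch has $4^j\le n$, so the total is $O(\ell^3\sqrt n)$. By the VC inequality, comparing with the best interval in hindsight adds $O(\sqrt{n\ell})$. □

## Appendix B. Concentration Inequalities

**(B1)** Suppose that $N$ adapted increments have nonpositive conditional means, and that each lies in a predictable interval of length $b$. Then their partial sums ever reach $z>0$ with probability at most $\exp(-2z^2/(Nb^2))$. This is the maximal Hoeffding–Azuma inequality.

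**(B2)** If $X$ is a sum of independent Bernoulli variables and $z\ge6\,\mathbb E[X]$, then $\mathbb P[X\ge z]\le2^{-z}$. This is a standard form of Chernoff's bound.

**(B3)** Let $Z_1,Z_2,\dots$ be adapted Bernoulli variables with conditional means $p_1,p_2,\dots$. Each of the events

$$\Big\{\exists j:\ \sum_{i\le j}Z_i\ge2\sum_{i\le j}p_i+z\Big\},\qquad\Big\{\exists j:\ Z_1=\dots=Z_j=0,\ \sum_{i\le j}p_i\ge z\Big\}$$

has probability at most $e^{-z}$. This follows from Ville's inequality applied to the nonnegative supermartingales $\exp\sum_{i\le j}(Z_i-2p_i)$ and $\prod_{i\le j}(1-Z_i)e^{p_i}$.
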